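# Where Real-Time Rejection Is Competitive for the Online Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the real-time version of the online Traveling Salesman Problem (TSP) with rejection options, each request must be accepted, or rejected at a penalty, as soon as it is released. Jaillet and Lu showed that a constant competitive ratio is possible on the real line and impossible over all metric spaces. We ask which metric spaces admit one.

We define a geometric parameter, the splitting depth $\Delta$ of a metric space. For every space, we prove that the best competitive ratio, taken for the worst origin, lies between $\Omega(\sqrt{1+\Delta})$ and $O(1+\Delta)$. A constant ratio therefore exists exactly when $\Delta$ is finite. Both bounds are attained. On every finite space, it follows that the ratio lies, up to absolute constants, between the ratio of the online Steiner tree problem and the square root of that ratio. Finally, in Euclidean space of any fixed dimension at least two, we show that the best ratio for $n$ requests is $\Theta(\sqrt{\ln n/\ln\ln n})$, whether or not $n$ is known. Running time is not restricted.

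**key words:** online, competitive analysis, traveling salesman problem, rejection, metric geometry

## 1 Introduction

A server that answers each request on arrival commits to a set of points before it knows which tour will be convenient. Jaillet and Lu [10] found that this commitment costs a factor of at most 3 on the real line. In a sequence of spaces built by repeatedly splitting edges into parallel copies, they found that it costs an unbounded factor.

These examples do not say what happens in a given space, such as the plane. Nor do they say whether repeated splitting is the only source of difficulty. We show that it is, once splitting is understood in an approximate sense.

### 1.1 Formal definitions of the problems

**Real-time TSP with rejection options**

*Instance:* A metric space $(\mathcal M,d)$ with at least two points, an origin $o$, and requests $(l_i,t_i,p_i)_{1\le i\le n}$. Each request has a location, a release date and a penalty. A unit-speed server starts and ends at $o$.

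*Online context:* The space is known. Request $i$ is revealed at time $t_i$ and must be accepted or rejected at once.

*Objective:* Minimize the makespan for serving the accepted requests plus the penalties of the rejected ones.

Let $R(\mathcal M)$ be the infimum of the numbers $c$ such that, for every origin, there is a deterministic $c$-competitive algorithm. Competitive ratios have no additive term. As in [10], our lower bounds present requests one by one at time 0. Arbitrarily small distinct release dates would do equally well.

**Online Steiner tree**

Points of a finite space $\mathcal M$ arrive one by one. The algorithm irrevocably buys edges between points of $\mathcal M$, maintaining a connected graph that contains $o$ and all arrivals. It pays the total length. Let $S(\mathcal M)$ be the best deterministic ratio, again for the worst origin.

### 1.2 Our contributions

Section 2.2 defines the splitting depth $\Delta(\mathcal M)\in[0,\infty]$. Our main result (Theorems 1 and 2) is that, for absolute constants $c_1,c_2>0$ and every metric space,
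$$c_1\sqrt{1+\Delta(\mathcal M)}\ \le\ R(\mathcal M)\ \le\ c_2\,(1+\Delta(\mathcal M)).$$
The lower bound also holds for randomized algorithms. Every order of growth between the two bounds occurs (Theorem 4).

For finite spaces, we deduce that $R=\Omega(\sqrt S)$ and $R=O(S)$ (Theorem 3). So committing only to the points has bounded ratio on a class of finite spaces exactly when committing to the edges does.

In $\mathbb R^m$, for fixed $m\ge2$, the best ratio on $n$ requests is $\Theta(\sqrt{\ln n/\ln\ln n})$ (Theorems 5 and 6). The plane thus admits no constant ratio, but it admits a smaller one than the $\Theta(\sqrt{\ln n})$ of [10] for general spaces.

### 1.3 Literature review

Rejection options for the online TSP were studied by Jaillet and Lu [9, 10], and [10] is the work closest to ours. For the real-time version, it gives the ratio 2.5 on the half-line, bounds of 2.64 and 3 on the line, and $\Theta(\sqrt{\ln n})$ over all spaces when $n$ is known. Elmachtoub and Levi [6] obtain algorithms for related selection problems from cost-sharing mechanisms. MacRury, Miyake and Toriello [12] obtain a constant ratio for independent random requests, given one sample from each distribution. Azar and Vardi [3] analyze a different problem, the TSP with time windows, on each space separately.

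For online Steiner trees, Imase and Waxman [8] proved the ratio $\Theta(\ln n)$, using diamond graphs for the lower bound. Alon and Azar [1] proved a lower bound of $\Omega(\ln n/\ln\ln n)$ in the plane. Our planar lower bound adapts their shifted rows of points.

Several other ideas are borrowed. Splitting schemes are approximate relatives of Ostrovskii's thick families of geodesics [15]. The modified metric of Section 3.2 is modeled on Pisier's renorming by martingales [16]. Lemma 6 is in the spirit of the isolation property of Das, Narasimhan and Salowe [5], and the nested balls of Lemma 9 resemble those of Schul [17]. Accepting with probability proportional to penalty over price follows Meyerson [13]. Section 4 uses a theorem of Jones [11] and Okikiolu [14].

**Outline:** Section 2 gives notation, the splitting depth and two reductions. Section 3 treats general metric spaces and Section 4 treats Euclidean spaces. Section 5 concludes.

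## 2 Notations

### 2.1 Tours and trees

For a finite set $X$, let $\mathrm{mst}(X)$ be the length of a minimum spanning tree of $X$. Let $\mathrm{tsp}(X)$ be the length of a shortest tour through $X\cup\{o\}$. Doubling a connected graph and taking shortcuts gives a tour through any subset of its vertices. In particular, $\mathrm{mst}(Y)\le2\,\mathrm{mst}(X)$ for $Y\subset X$.

Balls with centers $z_i$ and radii $\rho_i$ form a *packing* if $d(z_i,z_j)\ge\rho_i+\rho_j$ for $i\ne j$, and $d(z_i,o)\ge\rho_i$ for all $i$. A tour through $o$ and the centers then has length at least $2\sum\rho_i$. Hence a connected graph containing these points has length at least $\sum\rho_i$.

Suppose that a random subset $Y\subset X$ always contains a fixed point $x_0$, and contains each point of $X$ with probability at least $q$. Then
$$\mathrm{mst}(X)\le \mathbb E\,\mathrm{mst}(Y)/q. \tag{1}$$
This follows from Bird's allocation [4]. Root a minimum spanning tree of $X$ at $x_0$. The parent edges of the points of $Y$ have total length at most $\mathrm{mst}(Y)$, since replacing them by a spanning tree of $Y$ leaves $X$ connected. Now take expectations.

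### 2.2 The splitting depth

A *link* is a pair $e=(e^-,e^+)$ of distinct points, with length $|e|=d(e^-,e^+)$. A *chain for $e$* is a finite sequence of links leading from $e^-$ to $e^+$. The total length of a chain $P$ is $|P|$.

A link $p$ is *near* a chain $Q$ if some endpoint of $p$ is within $100|p|$ of a vertex of $Q$. Let $\nu(P,Q)$ be the total length of the links of $P$ that are near $Q$.

**Definition 1.** A pair $(P,Q)$ of chains for $e$ is a *split* of $e$ if
$$|P|,|Q|\le2|e|\qquad\text{and}\qquad \nu(P,Q)+\nu(Q,P)\le|e|/2.$$

In a split, a link that is not near the other chain has length at most $|e|/100$, because it is within $|e|$ of an end of $e$. Hence all links of a split have length at most $|e|/2$.

A *scheme* for $e$ is a finite tree of links with root $e$. Each node is of one of three kinds:

- a leaf;
- a *subdivision*, whose children form a chain for it;
- a *split node*, whose children form the two chains of a split of it.

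To *run* a scheme, start at the root and replace each non-leaf link by its chain. At a split node, choose one of the two chains by a fair coin. Let $L(\sigma)$ be the expected length of the final chain. Let $W(\sigma)$ be the expected total length of the split nodes reached.

**Definition 2.** The *splitting depth* is $\Delta(\mathcal M)=\sup_\sigma W(\sigma)/L(\sigma)$, taken over all schemes in $\mathcal M$.

For example, a subset of a metric tree has $\Delta=0$. Each point of the path from $e^-$ to $e^+$ is crossed by a link of $P$ and a link of $Q$, and the longer of the two is near the other chain. So no split exists.

As another example, take any metric $d$ and $0<a<1$. In the metric $d^a$, both chains of a split have length at least $2^{1/a-1}|e|$. Therefore $\Delta\le1/(2^{1/a-1}-1)$.

### 2.3 From prices to algorithms

A *selection rule* answers the requests in order, ignores release dates, and pays $\mathrm{tsp}(\text{accepted locations})$ plus penalties. It is compared with the offline minimum of the same cost.

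A *pricing rule* gives each point $x$ of a sequence a price $b_x\ge0$, depending only on $x$ and the earlier points. Our rules give price 0 to $o$ and to repeated points, and otherwise ignore them. We may thus assume that the points are distinct and different from $o$.

For the analysis, label each point arbitrarily as *genuine* or *noise*. Throughout the paper,
$$T=\mathrm{tsp}(\text{genuine points}),\qquad N=\text{total price of the noise points}.$$
The rule is *$(\lambda,c)$-sound* if, for every sequence $X$ and every labeling,
$$\mathrm{tsp}(X)+\frac1\lambda\sum_{x\in X}b_x\le c\Big(T+\frac N\lambda\Big). \tag{2}$$

The next two lemmas also hold when all sequences are restricted to at most $n$ terms.

**Lemma 1.** *A $(\lambda,c)$-sound pricing rule yields a deterministic $4c$-competitive selection rule.*

*Proof.* We first give a randomized rule. Price each request as the next point after the accepted ones. If its price is $b$ and its penalty is $p$, accept it with probability $q=\min\{1,\lambda p/b\}$, where $q=1$ if $b=0$. Then
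$$(1-q)p\le qb/\lambda\le p.$$
Label an accepted request genuine if a fixed optimal solution serves it. By the first inequality, the expected cost is at most the expectation of the left side of (2). By the second, $\mathbb EN/\lambda$ is at most the penalty paid by the optimal solution. So the randomized rule is $c$-competitive.

The deterministic rule accepts a request if its unconditional probability of acceptance is at least $1/2$. This probability depends only on the requests seen so far. Penalties at most double. By (1), the tour is at most four times the expected tour. □

The following variant of [10, Lemma 12] also discards requests that are released too late.

**Lemma 2.** *A deterministic $c$-competitive selection rule yields a $(2c+2)$-competitive real-time algorithm.*

*Proof.* Let $C_{\rm opt}(i)$ be the offline optimum for the first $i$ requests, with release dates. It is nondecreasing in $i$. If $t_i>C_{\rm opt}(i)$, reject request $i$. The optimum rejects it too, so $C_{\rm opt}(i)=C_{\rm opt}(i-1)+p_i$. These penalties therefore total at most $C_{\rm opt}(n)$.

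Pass all other requests to the selection rule. Whenever the server is at $o$ with unserved accepted requests, it completes a shortest tour through them, as in [2]. The makespan is at most $C_{\rm opt}(n)+2\,\mathrm{tsp}(\text{accepted locations})$. □

## 3 The Case of General Metric Spaces

### 3.1 Lower bound on competitive ratios

The adversary will offer points of one chain of a split, and sometimes continue along the other. We must ensure that points abandoned at different nodes cannot share a short tour.

Given a scheme for $e$, define the *height* $g(z)=d(e^-,z)$ and let $J(e)=[0,|e|)$. If $x_0,\dots,x_k$ is a chain below a node $v$, set
$$J(x_{i-1},x_i)=J(v)\cap\Big[\max_{j<i}g(x_j),\ \max_{j\le i}g(x_j)\Big).$$
By induction, these intervals partition $J(v)$, and $J(v)\subset[g(v^-),g(v^+))$ for every node. In particular, $|J(v)|\le|v|$.

Call the scheme *straight* if:

(i) every non-leaf $v$ has $|J(v)|\ge0.9|v|$;

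(ii) every non-leaf child of a subdivision $u$ is a split node, and lies in a chain of length at most $2|u|$.

**Lemma 3.** *If a scheme has $W/L=t$, then some straight scheme with no more nodes has $W/L\ge t/11$.*

*Proof.* Merge consecutive subdivisions. Going down from the root, cut the tree at the first nodes that violate (i) or (ii). They become leaves of a straight top piece $\sigma_0$.

A node violating (i) has $|v|\le10(|v|-|J(v)|)$. If a chain violates (ii), all its links are leaves of $\sigma_0$, and their total length is at most $2\sum(|v|-|J(v)|)$. In each run, the intervals of the leaves partition $J(e)$. So the expected length of the cut nodes is at most $10(L(\sigma_0)-|e|)$.

Repeat below each cut node, using its own height function. We obtain straight pieces $\sigma_k$ with roots $e_k$, reached with probabilities $\pi_k$. The terms $\pi_k(L(\sigma_k)-|e_k|)$ sum to $L(\sigma)-|e|$. Hence
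$$\sum_k\pi_kL(\sigma_k)=L(\sigma)+\sum_{k\ne0}\pi_k|e_k|\le11L(\sigma).$$
Since $\sum_k\pi_kW(\sigma_k)=W(\sigma)$, one of the pieces is as required. □

**Lemma 4.** *Take a straight scheme for $e$, and let $o=e^-$. Each split node $v$, with split $(P,Q)$, can be given a packing $\mathcal B_v$ centered at vertices of $P$, with total radius at least $|v|/48$. Moreover, in every run, the union of the $\mathcal B_v$ over the nodes at which $Q$ is chosen is a packing.*

*Proof.* To a link $p\in P$, associate the ball with center $p^-$ and radius $|p|$. Its *window* is the open interval $I(p)=(g(p^-)-|p|,\,g(p^-)+|p|)$, which contains $J(p)$. Call $p$ *clean* if:

1. $p$ is not near $Q$;
2. $I(p)\subset J(v)$;
3. $I(p)$ meets no $J(q)$ for which $q\in Q$ is near $P$ and $|q|>9|p|$.

We bound the total length of the intervals $J(p)$ of the other links. Links failing condition 1 contribute at most $\nu(P,Q)$. For the remaining links that fail condition 2, $J(p)$ lies within $|v|/50$ of an end of $J(v)$. They contribute at most $|v|/25$. For a link failing condition 3, $J(p)$ lies within $2|q|/9$ of $J(q)$. Such links contribute at most $\frac{13}9\nu(Q,P)$.

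The clean windows therefore cover a length of at least $(0.9-\frac{13}{18}-\frac1{25})|v|\ge|v|/8$. Choosing greedily from the longest gives disjoint clean windows of total length at least $|v|/24$. Let $\mathcal B_v$ consist of their balls.

Since $g$ is 1-Lipschitz, balls with disjoint windows in $[0,\infty)$ form a packing. This handles balls of the same node. It also handles two nodes of a run of which neither is an ancestor of the other.

For the remaining case, we claim that every ball $(z,\rho)$ assigned at or below a node $u$ satisfies
$$d(u^-,z)+\rho\le10|u|,$$
and that $7|u|$ suffices if $u$ is a split node. We argue by induction from the leaves. A split node's own balls need at most $3|u|$, and those below it need at most $2|u|+10|u|/2$. For a subdivision, straightness gives the bound $2|u|+7|u|/0.9\le10|u|$.

Now suppose $Q$ is chosen at $v$. Let $(z,\rho)$ be assigned at or below $q\in Q$, and suppose its window meets the window of a clean $p\in P$. Then $I(p)$ meets $J(q)$. By condition 3, either $|q|\le9|p|$, or $q$ is longer and not near $P$. In both cases $d(p^-,q^-)\ge|p|+10|q|$. The claim gives $d(p^-,z)\ge|p|+\rho$. □

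Call $\mathcal B_v$ *kept* if $P$ is chosen at $v$, and *dropped* if $Q$ is chosen. Kept centers lie on the final chain. Let $B$ be the expected total radius of the packings reached, and let $L$ be the expected final length. Starting from a scheme with ratio $t$, Lemmas 3 and 4 give
$$B\ge tL/528. \tag{3}$$

**Theorem 1.** *Suppose $\mathcal M$ contains a scheme with $n$ nodes and $W/L=t$. Then, for some origin, every randomized real-time algorithm has ratio at least $\sqrt t/115$ on instances with at most $n$ requests. In particular, $R(\mathcal M)=\Omega(\sqrt{1+\Delta(\mathcal M)})$.*

*Proof.* Ratios are at least 1, so by (3) we may assume $B\ge L$. Let $\alpha=\sqrt{L/B}$ and run the straight scheme. If $\mathcal B_v$ is kept, release its centers in a fixed order, each with penalty $\alpha$ times its radius. If it is dropped, release the same requests with probability $\alpha$, and nothing otherwise.

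Condition on the algorithm's random bits and on everything before the coin at $v$. If the requests are released, the algorithm will accept some total radius $a$ and reject some total radius $a'$. These amounts do not depend on the coin. With probability $1/2$ the packing is kept, and the algorithm pays a penalty of $\alpha a'$. With probability $\alpha/2$ it accepts dropped balls of total radius $a$.

The dropped balls form a packing, so the tour is at least twice their accepted radius. The expected online cost is therefore at least $\alpha B/2$.

An offline server can follow the final chain, return, and reject all dropped centers. Its expected cost is at most $2L+\alpha^2B/2=2.5L$. The ratio is at least $\sqrt{B/L}/5$, and (3) completes the proof. □

### 3.2 An $O(1+\Delta)$-competitive algorithm

Until Theorem 2, assume that $\mathcal M$ is finite and $\Delta<\infty$. Let $\varepsilon=1/(300(1+\Delta))$ and define
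$$D(e)=\inf\{L(\sigma)-\varepsilon W(\sigma):\ \sigma\text{ is a scheme for }e\}.$$
Then $(1-\varepsilon\Delta)d\le D\le d$. The function $D$ is symmetric, and subdivisions give the triangle inequality. Write $D(P)$ for the $D$-length of a chain. Every split satisfies
$$D(e)\le\tfrac12\big(D(P)+D(Q)\big)-\varepsilon|e|. \tag{4}$$

Call a chain $P$ for $e$ *tight* if $D(P)<D(e)+\varepsilon|e|$. A tight chain has $|P|\le1.01|e|$. By (4), two tight chains never form a split. This allows one short tree to predict a fixed part of every tight chain.

**Lemma 5.** *For each link $e$ there is a set $H(e)\ni e^-$ with $\mathrm{mst}(H(e))\le21|e|$ and the following property. In every tight chain for $e$, the links $p$ with both endpoints within $404|p|$ of $H(e)$ have total length at least $|e|/8$.*

*Proof.* The tight chains form a finite nonempty set, and any two satisfy $\nu(P,Q)+\nu(Q,P)>|e|/2$. The antisymmetric matrix game with payoff $\nu(P,Q)-\nu(Q,P)$ has value 0. So there is a random tight chain $Q$ such that $\mathbb E\,\nu(P,Q)\ge|e|/4$ for every tight $P$.

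Let $\phi(z)$ be the least $s$ such that $Q$ has a vertex within $s$ of $z$ with probability at least $1/10$. Scan $\mathcal M$ in nondecreasing order of $\phi$, starting with $e^-$. Put $z$ in $H(e)$ if it is more than $4\phi(z)$ from all points already chosen. Every $z$ is then within $4\phi(z)$ of $H(e)$.

In a tight chain, consider the links $p$ that are near $Q$ with probability at least $1/10$. Their total length is at least $|e|/4-0.101|e|\ge|e|/8$. Their endpoints have $\phi\le101|p|$, which proves the stated property.

Let $Y$ be the set of $z\in H(e)$ that are within $\phi(z)$ of a vertex of $Q$. It contains $e^-$. For distinct $z,z'\in Y$, the corresponding vertices of $Q$ are at least $d(z,z')/2$ apart. Ordering $Y$ along $Q$ thus gives $\mathrm{mst}(Y)\le2|Q|\le2.02|e|$. Now apply (1). □

The following pricing rule also builds a connected graph on the points it receives. Set $b_o=0$.

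**Algorithm 1 (FORECAST).** *When $x$ arrives, let $X$ consist of $o$ and the earlier points, and let $r_x=d(x,X)$.*

1. *The forecast $H_y$ of an earlier pioneer $y$ is eligible if $r_y\ge r_x/200$. Let $h$ be the distance from $x$ to the nearest eligible forecast, or $\infty$ if there is none.*
2. *If $h\le500r_x$, then $x$ is a follower and $b_x=h$. Join $x$ to the nearest point of that forecast. The pioneer who made the forecast is the leader of $x$.*
3. *Otherwise $x$ is a pioneer and $b_x=r_x$. Its anchor $a_x$ is a point $y\in X$ minimizing*
$$d(x,y)-2\min\{b_y,\ r_x/200\}.$$
*Its forecast is $H_x=\{z\in H(x,a_x):d(x,z)\le0.99r_x\}$. Buy the edge $(x,a_x)$ and a minimum spanning tree of $H_x$.*

A pioneer has $r_x\le d(x,a_x)\le1.01r_x$. The edges bought for any point $x$ cost at most $44b_x$. It remains to bound the prices. We treat pioneers first, using a general lemma about shortcuts.

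**Lemma 6.** *Let $0<\theta\le1$, and let $s_1,\dots,s_k>0$ satisfy $s_{j+1}\ge9s_j$. Let $E_j$ be a set of links with lengths in $[s_j,3s_j]$, whose first endpoints are pairwise at least $100s_j$ apart. Let $d\ge D_1\ge\dots\ge D_{k+1}\ge d/2$ be metrics such that*
$$D_{j+1}(e)\le D_j(e)-\theta s_j\qquad\text{for all }e\in E_j.$$
*If a connected graph of $d$-length $\Lambda$ contains all the endpoints, then $\sum_js_j|E_j|\le16\Lambda/\theta$.*

*Proof.* Let $U_j$ be the set of endpoints of $E_j\cup\dots\cup E_k$. Let $\Pi_j$ be the least $D_j$-length of a tree in $\mathcal M$ containing $U_j$. Then $\Pi_1\le\Lambda$ and $\Pi_{k+1}=0$.

Fix $j$, and write $s=s_j$ and $\beta=\theta s/8$. Take an optimal tree $F$ in which every vertex outside $U_j$ has degree at least 3. Regard its edges as intervals with their $D_j$-lengths. Let $F'$ be the subtree spanned by $U_{j+1}$. Call a vertex *special* if it is in $U_{j+1}$ or has degree at least 3 in $F'$. There are at most $2|U_{j+1}|$ special vertices.

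For $e=(x,y)\in E_j$, let $V_e$ be the part of $F$ within tree distance $10s$ of $x$ or $y$. These parts are disjoint. Suppose that $V_e$ has no special vertex and that $V_e\setminus F'$ has length less than $\beta$. Then $x$ and $y$ are within tree distance less than $\beta$ of their nearest vertices $x',y'$ in $F'$. We have $x'\ne y'$, since $D_j(e)\ge s/2$.

We claim that $x'y'$ is an edge. By optimality of $F$, every edge on the path from $x$ to $y$ has length at most $D_j(e)\le3s$. So the vertex $v$ following $x'$ on this path is within $4s$ of $x$, and is not special. Hence either $v$ is an endpoint of a link of $E_j$, or a branch outside $F'$ leads from $v$ to such an endpoint. In the latter case the path to that endpoint is shorter than $\beta$, by our assumption on $V_e$. In both cases the endpoint lies in $V_e$, so it is $x$ or $y$. As $v\ne x'$, we get $v=y'$.

This edge becomes shorter in the next metric:
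$$D_{j+1}(x',y')\le D_j(e)-8\beta+2\beta\le D_j(x',y')-4\beta.$$
Thus, in passing from $F$ with metric $D_j$ to $F'$ with metric $D_{j+1}$, every $V_e$ without a special vertex saves at least $\beta$. It does so either by deletion or by shortening. Therefore
$$\Pi_j-\Pi_{j+1}\ge\frac{\theta s_j}8\big(|E_j|-2|U_{j+1}|\big).$$
Finally, $2\sum_js_j|U_{j+1}|\le4\sum_i|E_i|\sum_{j<i}s_j\le\frac12\sum_is_i|E_i|$. Summing over $j$ proves the lemma. □

A genuine pioneer may have a noise point as its anchor. The correction term in Step 3 makes such anchors cheap to connect.

**Lemma 7.** *Some connected graph of length $T+O(N)$ contains all genuine pioneers and their anchors.*

*Proof.* Count $o$ as genuine. The edges bought for noise points have total length at most $44N$. Let $\Phi$ be a connected component of these edges, with length $f$. Suppose it contains a noise point $y$ that is the anchor of a genuine pioneer $x$. It suffices to show that $\Phi$ is within $202f$ of a genuine point. We can then attach all such components to the genuine tour.

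If $f\ge r_x/200$, then $d(x,y)\le202f$. So assume $f<r_x/200$. Follow the attachments backward in time from $y$ for as long as they involve noise points or their forecasts. We reach a vertex $z\in\Phi$ and an earlier genuine point $y'$ with $z=y'$ or $z\in H_{y'}$. In the first case we are done.

In the second case, $d(x,H_{y'})\le1.01r_x+f$. Since $x$ is a pioneer, $H_{y'}$ was not eligible, so $b_{y'}=r_{y'}<r_x/200$. Also $b_y\le f$. The choice of the anchor gives
$$d(x,y)-2b_y\le d(x,y')-2b_{y'}\le d(x,y)+f-b_{y'}.$$
Hence $d(z,y')\le b_{y'}\le3f$. □

**Lemma 8.** *The total price of the pioneers is $O((1+\Delta)(T+N))$.*

*Proof.* Noise pioneers contribute at most $N$. Give a genuine pioneer the scale $2^i$ if $2^i\le r_x<2^{i+1}$, and treat each residue of $i$ modulo 20 separately. Let $s_1<s_2<\cdots$ be the scales in one residue class. Let $E_j$ consist of the links $(x,a_x)$ of scale $s_j$.

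Of two pioneers of the same scale, the earlier belongs to a forecast that is eligible for the later. They are therefore more than $500s_j$ apart.

At stage $j$, call a pair of points *marked* if it is a link of some $E_i$ with $i<j$, in either orientation. Give a pair $p$ the weight $D(p)-\varepsilon|p|$ if it is marked, and $D(p)$ otherwise. Let $D_j$ be the shortest-path metric of these weights. These metrics are nonincreasing in $j$ and lie between $0.99d$ and $d$.

Fix $e=(x,a_x)\in E_j$. We show that every chain $P$ for $e$ has weight at least $D(e)-0.925\varepsilon|e|$ at stage $j$. If $P$ is not tight, its weight is at least
$$(1-1.01\varepsilon)D(P)\ge(1-1.01\varepsilon)(D(e)+\varepsilon|e|)\ge D(e)-0.02\varepsilon|e|.$$

Now let $P$ be tight. Call a link *outer* if both its endpoints are at least $0.98r_x$ from $x$. The outer links have total length at most $|P|-0.98r_x\le0.04|e|$.

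Consider a marked link $p=(x',a_{x'})$ among those supplied by Lemma 5. It has $|p|\le2\cdot10^{-6}r_x$. We check that it is outer:

- If $x'$ arrived before $x$, then $d(x,x')\ge r_x$.
- If $x'$ arrived after $x$, then $H_x$ was eligible for it. So $d(x',H_x)>500r_{x'}>404|p|$. The point of $H(e)$ within $404|p|$ of $x'$ is thus outside $H_x$, and so more than $0.99r_x$ from $x$.

Hence the unmarked links of $P$ have total length at least $(0.125-0.04)|e|$. The marked ones have total length at most $0.925|e|$. As $D(P)\ge D(e)$, the bound on the weight follows.

The link $e$ is marked at stage $j+1$, so $D_{j+1}(e)\le D(e)-\varepsilon|e|\le D_j(e)-\varepsilon s_j/20$. Apply Lemma 6 with $\theta=\varepsilon/20$ and the graph of Lemma 7. □

**Lemma 9.** *The total price of the genuine followers is $O(T+\sum_y r_y)$, where $y$ ranges over all pioneers.*

*Proof.* Ignore followers of price 0. If $2^i\le b_x<2^{i+1}$, give $x$ the ball of radius $\rho_x=2^i/5000$. Then $r_x\ge10\rho_x$ and $b_x<10^4\rho_x$. Consider only the genuine followers in one residue class of $i$ modulo 20. Distinct radii differ by a factor above $10^6$, and followers of equal radius $\rho$ are at least $10\rho$ apart.

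Let $A=2\cdot10^5$. If $y$ is the leader of $x$, then $r_x\le200r_y$, so
$$\rho_x\le20r_y,\qquad d(x,y)+3\rho_x\le Ar_y. \tag{5}$$

The *parent* of $x'$ is the follower $x$ of least radius $\rho_x>\rho_{x'}$ with $d(x,x')\le2\rho_x$, if there is one. It is unique. By a geometric sum, the balls of all descendants of $x$ lie within $3\rho_x$ of $x$. Call a child $x'$ of $x$ *inner* if $d(x,x')\le1.1\rho_x$. Let $Y(x)$ be the set of leaders of the inner children of $x$.

Embed $\mathcal M$ isometrically in a normed space, and draw the genuine tour $\Gamma$ with segments. Let $\Gamma_x$ be the part of $\Gamma$ that lies in the ball of $x$ and in no smaller ball. These parts are disjoint.

Suppose the smaller ball of $x''$ meets the ball of $x$. Then $x''$ and all its ancestors of radius less than $\rho_x$ are within $1.1\rho_x$ of $x$. Each has a parent of radius at most $\rho_x$, and by separation the last has parent $x$. So $x''$ is an inner child of $x$ or a descendant of one. By (5), its ball lies within $Ar_y$ of some $y\in Y(x)$.

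The curve $\Gamma$ contains $x$ and $o$, so it attains every distance from $x$ in $[0,\rho_x]$. Measuring this interval gives
$$\rho_x\le\mathrm{length}(\Gamma_x)+2A\sum_{y\in Y(x)}r_y.$$
It remains to show that each pioneer $y$ belongs to $O(1)$ sets $Y(x)$.

If $y\in Y(x)$, then $d(x,H_y)\le2\rho_x$. Suppose $y$ arrived before $x$. If $H_y$ was eligible for $x$, then $b_x\le2\rho_x$. If it was not, then $d(x,y)\le2\rho_x+r_x/200<r_x$. Both are impossible. So $y$ arrived after $x$, and $d(x,y)\ge r_y$. The truncation in Step 3 gives $d(x,H_y)\ge0.01r_y$, whence $\rho_x\ge r_y/200$.

For a given radius $\rho\ge r_y/200$, the followers $x$ with $y\in Y(x)$ give points of $H_y$ that are pairwise at least $6\rho$ apart. There are $O(1)$ of them, since $\mathrm{mst}(H_y)=O(r_y)$. Also, only $O(1)$ radii lie in $[r_y/200,3Ar_y]$.

Finally, suppose $y\in Y(x)$ and $\rho_x>3Ar_y$. By (5), every follower led by $y$ has smaller radius than $x$ and is within $1.1\rho_x+2Ar_y\le2\rho_x$ of $x$. Its parent has radius at most $\rho_x$. So at most one radius above $3Ar_y$ occurs. □

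We can now prove the upper bound.

**Theorem 2.** *Every metric space satisfies $R(\mathcal M)=O(1+\Delta(\mathcal M))$. Consequently, $R(\mathcal M)$ is finite if and only if $\Delta(\mathcal M)$ is finite.*

*Proof.* Let $\mathcal M$ be finite. By Lemmas 8 and 9,
$$\sum_xb_x=O\big((1+\Delta)(T+N)\big). \tag{6}$$
The graph built by FORECAST has length at most $44\sum_xb_x$. So the rule is $(1,O(1+\Delta))$-sound, and Lemma 1 gives a deterministic selection rule.

If $\mathcal M$ is infinite, each finite subspace has depth at most $\Delta(\mathcal M)$. Deterministic selection rules form a compact product of two-point sets, one for each finite request sequence. The competitive inequality for one sequence is a closed condition. Finitely many sequences lie in a finite subspace containing $o$, so their conditions can be met together. By compactness, one rule meets them all.

Lemma 2 gives the real-time algorithm. The last assertion follows with Theorem 1. □

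### 3.3 Comparison with online Steiner trees

**Lemma 10.** *Let $\mathcal M$ be finite. If for every origin there is a $c$-competitive randomized online Steiner tree algorithm, then $\Delta(\mathcal M)=O(c)$.*

*Proof.* Run a straight scheme satisfying (3), and request the kept centers. The expected optimum is at most $L$. Let $Z$ be the algorithm's vertex set before the coin at $v$. Call a ball $(z,\rho)\in\mathcal B_v$ *missed* if $d(z,Z)\ge\rho/2$.

If $\mathcal B_v$ is kept, the algorithm buys new edges of length at least half the total missed radius. This is the packing bound, applied with $Z$ contracted to a point.

Each dropped ball that was not missed has a vertex of the final graph within $\rho/2$ of its center. These vertices, with radii $\rho/2$, form a packing. So the final graph has length at least half the total radius of these balls.

The coins are fair. Adding the two bounds shows that twice the expected cost is at least $B/4$. □

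**Theorem 3.** *Every finite metric space satisfies $R(\mathcal M)=\Omega(\sqrt{S(\mathcal M)})$ and $R(\mathcal M)=O(S(\mathcal M))$.*

*Proof.* Label every point genuine in (6). The graph built by FORECAST then shows that $S=O(1+\Delta)$. Lemma 10 gives $1+\Delta=O(S)$. Now use Theorems 1 and 2. □

### 3.4 Both bounds are attained

For $1\le k\le K$, build a graph $G_{k,K}$ with unit edges as follows. Start with a path of $2^K$ edges, the *arc* of generation 0. The *dyadic subpaths* of an arc are the arc itself, its halves, their halves, and so on. For each arc of generation $i<k$ and each of its dyadic subpaths $I$ with at least two edges, add a new path of the same length between the ends of $I$. This is the *copy* of $I$, an arc of generation $i+1$.

Adding a copy changes no distance between old vertices. The diameter is $2^K$. Define the height of a vertex as its distance from the left end of the first arc.

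**Theorem 4.** *The graph $G_{k,K}$ has $1+\Delta=\Theta(k)$ and $R=\Theta(\min\{k,\sqrt K\})$.*

So $R=\Theta(\sqrt{1+\Delta})$ when $K=k$, and $R=\Theta(1+\Delta)$ when $K=k^2$.

*Proof.* **Depth.** Divide a dyadic subpath and its copy into 1024 equal links each. Exactly 202 links of each chain are near the other, so this is a split. Iterating gives $\Delta\ge\min\{k,\lfloor K/10\rfloor\}$.

Conversely, delete an independent uniformly random edge from each arc of positive generation. This standard device (see [7]) leaves a spanning tree. Let $u_i$ bound the expected tree distance between the ends of an edge of generation $i$. On an arc with $s$ edges, a given edge is deleted with probability $1/s$. Its detour then has expected length at most $s+su_{i-1}$. So we may take $u_i=u_{i-1}+2=2i+1$. Connecting arrivals along this tree is $(2k+1)$-competitive, and Lemma 10 gives $\Delta=O(k)$.

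**Upper bound.** Theorem 2 gives $R=O(k)$. For the other bound, let $b_x$ be the distance from $x$ to the nearest of $o$ and the earlier points. Then $\mathrm{tsp}(X)\le T+2N$. Genuine points with price in $[2^i,2^{i+1})$ are at least $2^i$ from each other and from $o$, so their prices total at most $2T$. There are $K+1$ such classes. The rule is therefore $(\sqrt K,O(\sqrt K))$-sound, and Lemmas 1 and 2 apply.

**Lower bound.** We adapt the adversary of [10]. Put $o$ at height 0, and start with $I$ equal to the first arc. As long as $I$ has a copy, release the midpoint of $I$ with penalty $|I|/\sqrt K$. If it is rejected, continue with both halves of $I$. If it is accepted, continue with both halves of the copy.

Let $a$ and $a'$ be the total lengths of the subpaths whose midpoints are accepted and rejected, respectively. The accepted midpoints, with radii $|I|/2$, form a packing. Indeed, either their height intervals have disjoint interiors, or every path between them passes through an end of the larger subpath. So the online cost $C$ is at least $a+a'/\sqrt K$.

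Each unit of height is covered by $k$ accepted subpaths or by $K$ released ones. With $\mu=\min\{k,\sqrt K\}$, this gives
$$2^K\le a/k+(a+a')/K\le2C/\mu.$$
The rejected midpoints lie on one path of length $2^K$ from $o$. The optimum is thus at most $2\cdot2^K+a/\sqrt K\le5C/\mu$. □

## 4 The Case of Euclidean Spaces

Fix a dimension $m\ge2$. Constants in this section may depend on $m$.

### 4.1 Lower bound on competitive ratios

**Theorem 5.** *In $\mathbb R^m$, every randomized real-time algorithm has ratio $\Omega(\sqrt{\ln n/\ln\ln n})$ on instances with $n$ requests, even if $n$ is known.*

*Proof.* Let $k\ge8$, and let $e$ be a horizontal link in a plane. Let $P$ divide $e$ into $200k$ equal links. Let $Q$ go up by $|e|/k$, cross in $200k$ equal horizontal links, and come down.

Only the two vertical links of $Q$ are near $P$. Only 101 links at each end of $P$ are near $Q$. Together these have length at most $4|e|/k$, so $(P,Q)$ is a split.

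Apply this split to all horizontal links for $k$ rounds. The scheme has $W=k|e|$, $L=2|e|$, and at most $(400k+3)^k$ nodes. Use Theorem 1 with $k=\Theta(\ln n/\ln\ln n)$, and pad the instance with requests at the origin. □

### 4.2 An asymptotically best possible algorithm

Suppose first that there are at most $n$ requests, where $n$ is known and sufficiently large. Let $\lambda=\sqrt{\ln n/\ln\ln n}$. Let $\eta$ be the largest power of 2 not exceeding $(\ln n)^{-1/(3m+24)}$. Then
$$\eta^{-(m+8)}=O(\lambda),\qquad \eta\ln n=O(\lambda^2),\qquad \frac{\ln n}{\ln(1/\eta)}=O(\lambda^2). \tag{7}$$

The pricing rule offers a discount along a line once enough points have paid full price near it.

**Algorithm 2 (VOTE).** *Each dyadic cube keeps a pool of votes and a list of open lines, both initially empty. When $x$ arrives, let $r_x$ be its distance to the nearest of $o$ and the earlier points.*

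1. *Let $\ell$ be the integer power of $\eta$ with $\eta\ell<r_x\le\ell$. The cell of $x$ is the half-open dyadic cube of side $\ell$ containing $x$.*
2. *If $x$ is within $\eta^2\ell$ of an open line of its cell, set $b_x=\eta r_x$.*
3. *Otherwise set $b_x=r_x$, and add $x$ to its cell's pool as a vote of weight $r_x$. If the votes of this pool within $\eta^4\ell$ of some line now weigh at least $2\ell$, open one such line and remove those votes.*

After each step, no line satisfies the test in Step 3, because any line that does must use the newest vote. Points having the same cell are more than $\eta\ell$ apart. So their values $r_x$ sum to $O(\eta^{-m}\ell)$.

Fix a labeling, and let $\Gamma$ be the polygonal genuine tour, of length $T$. Call a cell *relevant* if it is the cell of a genuine point $z$, and fix one such $z$. A relevant cell has $\eta\ell<\operatorname{diam}\Gamma$.

Put $\rho=2\sqrt m\,\ell$. If $\operatorname{diam}\Gamma>2\rho$, follow the tour from $z$ in both directions until it first reaches distance $\rho$ from $z$, at points $u$ and $v$. Call the relevant cell *regular* if:

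(a) $\operatorname{diam}\Gamma>2\rho$;

(b) $d(u,v)\ge\rho$;

(c) the part of $\Gamma$ within $\rho$ of $z$ lies within $\eta^4\ell$ of a line, called the *axis* of the cell.

The other relevant cells are *irregular*. We use the following published result.

**Theorem** (Jones [11] for $m=2$; Okikiolu [14]). *For a dyadic cube $Q\subset\mathbb R^m$ of side $\ell(Q)$, let $3Q$ be its concentric triple. For a rectifiable curve $\Gamma$, let $\beta(Q)$ be the least $\beta$ such that $\Gamma\cap3Q$ lies within $\beta\ell(Q)$ of a line. Then $\sum_Q\beta(Q)^2\ell(Q)\le C_m\,\mathrm{length}(\Gamma)$.*

**Lemma 11.** *The sides of the irregular cells sum to $O(\eta^{-8}T)$.*

*Proof.* Only $O(1)$ relevant cells fail (a), and each has side at most $T/\eta$.

A cell failing (c) has a dyadic ancestor $Q$ of side $O(\ell)$ with $\beta(Q)=\Omega(\eta^4)$. Each such ancestor serves $O(1)$ cells. The cited theorem bounds their contribution by $O(\eta^{-8}T)$.

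Consider the cells that satisfy (a) and fail (b). Fix a parametrization $\gamma$ of $\Gamma$. Let $F(s)$ be the infimum of the lengths of closed curves $\gamma'$ with $d(\gamma'(t),\gamma(t))\le s$ for all $t$. Then $F$ is nonincreasing and $0\le F\le T$.

Among these cells of a given side, choose a constant fraction whose balls of radius $\rho$ about $z$ are disjoint. Say there are $q$ of them. Take a curve within $\rho/10$ of $\gamma$. On the parameter interval from $u$ through $z$ to $v$, its length is at least $1.6\rho$, while its chord is at most $1.2\rho$. Replacing these $q$ pieces by their chords gives
$$F(3\rho)\le F(\rho/10)-0.4\rho q.$$
For $\eta<1/30$, the intervals $[\rho/10,3\rho]$ of different sides are disjoint. Summing shows that these cells contribute $O(T)$. □

By (7), the values $r_x$ of all points whose cell is irregular sum to $O(\lambda T)$.

Call an open line *reliable* if at least two of the votes that opened it are genuine. For an unreliable line, the noise votes that opened it weigh at least $\ell$. Each vote is used once, so
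$$\sum_{\text{unreliable lines}}\ell\le N. \tag{8}$$

In a regular cell, a reliable line and the axis both pass within $\eta^4\ell$ of two points of the cell that are more than $\eta\ell$ apart. Hence, for all $x$ in the cube,
$$|d(x,\text{reliable line})-d(x,\text{axis})|=O(\eta^3\ell). \tag{9}$$

**Lemma 12.** *The total price is $O(\lambda^2T+N)$.*

*Proof.* Noise points contribute $N$. Genuine points with $r_x\le T/n$ have $\sum r_x\le T$. Those with $r_x\in(s,2s]$ have $\sum r_x\le2T$, as in Theorem 4. So the discounted genuine points contribute $O(\eta T\ln n)=O(\lambda^2T)$. Irregular cells were bounded above.

It remains to count the genuine votes in regular cells with $T/n<\ell\le T$. Each unreliable line removes at most one genuine vote. By (8), these votes weigh at most $N$ in total.

By (9), a regular cell receives no genuine vote after its first reliable line opens. Its other genuine votes are therefore all in the pool just before that opening, or at the end if no reliable line opens. They lie within $\eta^4\ell$ of the axis, so they weigh less than $3\ell$.

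For each side $\ell\le T$, the curve $\Gamma$ meets $O(T/\ell)$ cells. By (7), there are $O(\lambda^2)$ sides to consider. □

**Lemma 13.** *The whole sequence $X$ satisfies $\mathrm{tsp}(X)=O(\lambda T+N)$.*

*Proof.* Start with $\Gamma$. For each unreliable line, add its part within distance $\ell$ of its cell, and join it to one of the votes that opened it. By (8), this costs $O(N)$. Then connect each noise point $x$ by the first applicable rule:

1. If $x$ paid full price or its cell is irregular, join it to the nearest earlier point or to $o$. These edges total $O(N+\lambda T)$.
2. If an unreliable line gave the discount, join $x$ to that line. This costs at most $\eta^2\ell\le b_x$.
3. Otherwise a reliable line gave the discount, so the cell is relevant and hence regular. By (9), $x$ is within $O(\eta^2\ell)$ of the axis. By (b) and (c), $u$ and $v$ project to opposite sides of $z$ on the axis, beyond the projection of the cube. So some point of the tour between them has the same projection as $x$. Join $x$ to that point, at cost $O(\eta^2\ell)=O(b_x)$.

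By induction on arrival order, the network is connected. Doubling it and taking shortcuts gives the tour. □

**Theorem 6.** *For fixed $m$, there is a deterministic real-time algorithm in $\mathbb R^m$ that does not know $n$ and is $O(\sqrt{\ln n/\ln\ln n})$-competitive. For $m\ge2$, this order is best possible.*

*Proof.* By Lemmas 12 and 13, VOTE is $(\lambda,O(\lambda))$-sound on sequences of at most $n$ points. Lemma 1 gives an $O(\lambda)$-competitive selection rule for known $n$.

For unknown $n$, cut the request sequence into blocks of sizes $2^{2^i}$, starting from a sufficiently large constant $i$. Use a fresh rule on each block. The optimum of a block is at most that of the whole sequence, and the tours can be concatenated. The ratios $O(\sqrt{2^i/i})$ therefore add up to $O(\sqrt{\ln n/\ln\ln n})$. Lemma 2 and Theorem 5 finish the proof. □

## 5 Conclusions

Immediate decisions have bounded cost in exactly those metric spaces that cannot be split again and again without becoming longer. In Euclidean spaces of fixed dimension at least two, the ratio is unbounded, and we have found its order of growth.

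Theorem 4 shows that the splitting depth alone cannot determine $R(\mathcal M)$ within a constant factor. Schemes with biased coins may distinguish the examples $G_{k,K}$, but we do not know whether they determine the ratio in every space. We have also not tried to make the algorithms run in polynomial time.
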